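# Teams and probability in approximate inductive inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine infers a recursive rational-valued function approximately, in Moser's sense $BC_\infty$, if the programs it proposes converge to the function uniformly. For exact inference, Pitt showed that success with probability $p$ is worth precisely a team of $\lfloor 1/p\rfloor$ machines. We show that this law fails for $BC_\infty$, and we characterize all inclusions among its finite team and probabilistic criteria. Probability greater than $1/2$ is worth one machine, and probability exactly $1/2$ is worth two. No finite team suffices for any probability below $1/2$, and distinct probabilities in $(0,1/2]$ give distinct inference classes.

Inclusion between team criteria is equivalent to the existence of a homomorphism between the disjointness graphs of their winning coalitions. Hence, for $n\ge 2m$, replacing a team in which $m$ of $n$ members succeed by a team in which one succeeds takes exactly $n-2m+2$ members. At any fixed accuracy, $\lfloor n/m\rfloor$ members suffice. We also prove Moser's conjecture that $BC_\infty$ is properly contained in $\bigcap_\varepsilon BC_\varepsilon$, and show that the two agree when the machines are given uniformly in $\varepsilon$.

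*AMS classification:* 03D20, 68Q32, 05C15

*Keywords:* Inductive inference; Approximate inference; Team learning; Probabilistic learning

## 1. Introduction

### 1.1. Teams and probabilistic machines

An inference machine reads the values of an unknown recursive function and keeps proposing programs for it. It succeeds in the behaviorally correct ($BC$) sense if almost all of these programs compute the function. Barzdin [4] and Blum and Blum [5] discovered that two inferable classes may have a union which is not inferable. Several machines working independently can therefore do more than one. Smith [19] began the systematic study of such teams. We write $[m,n]BC$ for the family of classes handled by $n$ machines, at least $m$ of which succeed on each function. A single machine may instead toss coins, and we write $\langle p\rangle BC$ when it must succeed with probability at least $p$.

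Pitt [16] showed that these two resources are interchangeable (see also Pitt and Smith [17]):

$$\langle p\rangle BC=[1,\lfloor 1/p\rfloor]BC,\qquad [m,n]BC=[1,\lfloor n/m\rfloor]BC .$$

The same holds for explanatory inference. Thus every probabilistic machine can be replaced by a finite team, only the success ratio of a team matters, and all of these criteria lie on a single discrete chain.

### 1.2. Variants of the basic models

Departures from Pitt's law are known when the machine or its data are restricted; Ambainis [1] gives a survey. If only one conjecture is allowed, then two successes out of four are worth more than one out of two. Ambainis, Apsītis, Freivalds and Smith [3] analyze that model through *asymmetric* teams, which have an arbitrary family of winning coalitions, and we adopt this notion. If the one conjecture must also be total, Ambainis [2] shows that every probabilistic machine is still matched by a team. For languages learned from positive data, Jain and Sharma [10] show that team size matters as well as success ratio, and Meyer [14] finds dense probability hierarchies under monotonicity constraints.

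### 1.3. Approximate inference

Moser [15] proposed a model closer to experimental practice. Functions take rational values, and the proposed programs need only converge to the target in the supremum norm. This criterion is called $BC_\infty$. In the weaker criterion $BC_\varepsilon$, a fixed accuracy $\varepsilon$ is enough. The machine sees complete data and may change its mind freely, so one might expect Pitt's law to carry over. We show that it does not, and we determine what replaces it.

To each success rule we attach a graph. Its vertices are the winning sets of machines, or of coin sequences, and two winning sets are adjacent if they are disjoint. Our main result, Theorem 17, states that one rule is subsumed by another if and only if every finite subgraph of the first graph maps homomorphically into the second.

For example, take five machines of which two succeed. In exact inference they can be replaced by two machines of which one succeeds. In approximate inference three are needed, because the Petersen graph has chromatic number three. For a general $[m,n]$ team the answer is supplied by Lovász's theorem on Kneser graphs [13]. For probabilistic machines, the number of deterministic machines needed is one, two or not finite, according as $p>1/2$, $p=1/2$ or $p<1/2$.

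Section 2 fixes notation. Section 3 contains the simulations, all of which rest on a uniformization theorem for $BC_\infty$. Section 4 contains the diagonalization. In Section 5 we derive the classification, compare it with the $BC_\varepsilon$ hierarchy, and settle the conjecture in [15, Section 4.1]. Section 6 lists open problems.

## 2. Preliminaries

### 2.1. Notions from recursion theory

Let $I_Q=[0,1]\cap\mathbb Q$. Moser's functions are defined on an effectively enumerated copy of $I_Q$. We identify the $x$th rational with $x\in\mathbb N$, so $QREC$ is the class of total recursive functions $\mathbb N\to I_Q$. Let $\Phi_0,\Phi_1,\dots$ be an acceptable numbering of the partial recursive functions $\mathbb N\to I_Q$. As in [15], $\|\Phi_e-f\|$ is $\sup_x|\Phi_e(x)-f(x)|$ if $\Phi_e$ is total, and is $1$ otherwise.

A *string* is a finite sequence from $I_Q$. We write $\preceq$ for the initial segment relation, $^\frown$ for concatenation, and $f|_t$ for $\langle f(0),\dots,f(t-1)\rangle$. A *machine* is a total recursive map from strings to indices. We describe its outputs as programs, using the $S^m_n$ theorem without comment.

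**Definition 1** (Moser [15])**.** A machine $M$ *infers* $f\in QREC$ if

$$\lim_{t\to\infty}\|\Phi_{M(f|_t)}-f\|=0 .$$

For rational $0<\varepsilon\le 1/2$, it *$\varepsilon$-infers* $f$ if the upper limit of this sequence is less than $\varepsilon$. A class $\mathcal C\subseteq QREC$ is in $BC_\infty$ (resp. $BC_\varepsilon$) if one machine infers (resp. $\varepsilon$-infers) all its members.

### 2.2. Teams and probability

**Definition 2.** A *team rule* is a nonempty family $\mathcal F$ of nonempty subsets of some $\{1,\dots,n\}$, called *coalitions*. We say $\mathcal C\in\mathcal FBC_\infty$ if there are machines $M_1,\dots,M_n$ such that for each $f\in\mathcal C$, some coalition $B\in\mathcal F$ *succeeds on* $f$, meaning that $M_i$ infers $f$ for all $i\in B$. The class $\mathcal FBC_\varepsilon$ is defined likewise. The rule consisting of all $m$-element subsets is denoted $[m,n]$.

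Let $\mu$ be the fair coin measure on $2^\omega$.

**Definition 3.** A *probabilistic machine* is an oracle Turing machine $N$ such that $N^X$ is total for every $X\in2^\omega$. Its *success set* on $f$ is the Borel set

$$S_N(f)=\{X\mid N^X\text{ infers }f\}.$$

For $0<p\le1$, we say $\mathcal C\in\langle p\rangle BC_\infty$ if there is such an $N$ with $\mu(S_N(f))\ge p$ for all $f\in\mathcal C$.

Totality costs nothing, since a machine may repeat its last output while it waits for the next. By compactness, from a string $\tau$ we can compute a finite partition of $2^\omega$ into clopen *cells* on each of which $N^X(\tau)$ is constant.

A probabilistic machine can imitate one of finitely many machines, chosen with given rational probabilities. It reads $X$ as a real number and uses its first $t$ digits on inputs of length $t$. The choice stabilizes almost surely.

By a *rule* we mean either a team rule or some $\langle p\rangle$.

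### 2.3. Notions from graph theory

A *homomorphism* of graphs sends adjacent vertices to adjacent vertices. We write $G\to H$ if one exists. The chromatic number and clique number of $G$ are denoted $\chi(G)$ and $\omega(G)$.

For finite $G$, the *fractional chromatic number* $\chi_f(G)$ is the reciprocal of the largest $p$ such that some random independent set contains each vertex with probability at least $p$. This is a linear program, so the optimum is attained by a distribution with rational weights. See [9] for these notions.

**Definition 4.** The graph $\Gamma(\mathcal F)$ has the coalitions of $\mathcal F$ as its vertices. The graph $\Gamma\langle p\rangle$ has as vertices the Borel subsets of $2^\omega$ of measure at least $p$. In both, two vertices are adjacent if they are disjoint.

**Proposition 5.** *Let $G$ be a finite graph with at least one vertex.*

(a) *$G$ is isomorphic to $\Gamma(\mathcal F)$ for some team rule $\mathcal F$.*

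(b) *$G\to\Gamma\langle p\rangle$ if and only if $p\le1/\chi_f(G)$.*

(c) *For $n\ge2m$, the Kneser graph $\Gamma([m,n])$ has $\chi=n-2m+2$ and $\chi_f=n/m$.*

**Proof.** For (a), represent a vertex $v$ by the set consisting of $v$ and all non-adjacent pairs containing $v$. For (b), a homomorphism $g$ gives the random independent set $\{v\mid X\in g(v)\}$. Conversely, any random independent set can be realized as a Borel function of $X$.

The first value in (c) is Lovász's theorem [13]. For the second, the Erdős–Ko–Rado theorem [6] says that an intersecting family contains at most a fraction $m/n$ of the $m$-sets. The $m$-sets containing a uniformly chosen point attain this bound. □

## 3. Simulations

### 3.1. Uniform approximation

Suppose that we have a machine for each accuracy. We would like to pass to ever more accurate machines as time goes on, but we cannot tell which of them have begun to output total programs. The remedy is that, for a recursive target, all but finitely many accuracies can be made total at no cost.

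**Theorem 6.** *Let $M_1,M_2,\dots$ be a uniformly recursive sequence of machines. There is a machine which infers every $f\in QREC$ such that, for each $k\ge1$,*

$$\|\Phi_{M_k(f|_t)}-f\|\le2^{-k}\quad\text{for almost all }t. \tag{1}$$

*Consequently, $\mathcal C\in BC_\infty$ if and only if $\mathcal C\in BC_\varepsilon$ for all $\varepsilon$ via machines computable from $\varepsilon$.*

**Proof.** For a string $\tau$, define $\psi_{k,\tau}(x)$ by dovetailing computations and returning the first value found of either of the following kinds:

- $\Phi_{M_k(\tau)}(x)$;
- $\Phi_e(x)$, where $e\le k$ and $\Phi_e(y)$ has converged to $\tau(y)$ for every $y<|\tau|$.

Let $f$ satisfy (1). Fix $k$. For large $t$, the only $e\le k$ which pass the test on $\tau=f|_t$ are indices of $f$. So $\psi_{k,f|_t}$ is total and within $2^{-k}$ of $f$ for almost all $t$. Moreover, if $k$ is at least the least index of $f$, then $\psi_{k,f|_t}$ is total for *every* $t$. Only finitely many $k$ are smaller. Hence, for almost all $t$, the functions $\psi_{k,f|_t}$ are total for all $k$ simultaneously.

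On input $\tau$, our machine outputs the following program. Given $x$, compute $y_k=\psi_{k,\tau}(x)$ for $1\le k\le|\tau|+1$. Find the largest $l\le|\tau|+1$ such that the intervals $[y_k-2^{-k},y_k+2^{-k}]$, $k\le l$, have a common point. Return $y_l$.

For almost all $t$ this program is total. Fix $k$, and take $t$ so large that $\psi_{j,f|_t}$ is within $2^{-j}$ of $f$ for all $j\le k$. For every $x$, the first $k$ intervals then contain $f(x)$. So $l\ge k$, and

$$|y_l-f(x)|\le|y_l-y_k|+|y_k-f(x)|\le3\cdot2^{-k}. \qquad □$$

Running all consistent programs below a given bound is a familiar device; see Freivalds and Wiehagen [7] and Fulk and Jain [8]. The choice of $l$ resembles Lepskii's method in statistics [12].

### 3.2. Combining the members of a team

**Lemma 7.** *Let $M_1,\dots,M_n$ be machines, and let $\mathcal A$ be a family of pairwise intersecting coalitions. There is a machine $M_{\mathcal A}$ which infers every $f\in QREC$ on which some coalition in $\mathcal A$ succeeds.*

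**Proof.** At accuracy $k$ and on input $\tau$, output the following program. Given $x$, wait for some $B\in\mathcal A$ such that the values $\Phi_{M_i(\tau)}(x)$, $i\in B$, have all converged and are pairwise within $2^{-k-1}$. Return one of these values.

Suppose that $B^*\in\mathcal A$ succeeds on $f$. For large $t$, the programs output by its members on $f|_t$ are total and within $2^{-k-2}$ of $f$. So the wait ends. The coalition $B$ which ends it meets $B^*$, so the value returned is within $2^{-k}$ of $f(x)$. Now apply Theorem 6. □

**Theorem 8.** *If $\mathcal F$ is a team rule, $\mathcal R$ is any rule, and $\Gamma(\mathcal F)\to\Gamma(\mathcal R)$, then $\mathcal FBC_\infty\subseteq\mathcal RBC_\infty$.*

**Proof.** Fix a team operating under $\mathcal F$. Suppose first that $\mathcal R$ is a team rule, and let $g$ be the homomorphism. For each $j$, the family $\mathcal A_j=\{B\in\mathcal F\mid j\in g(B)\}$ is pairwise intersecting. Take $M_{\mathcal A_j}$ as the $j$th member of the new team. If $B$ succeeds on $f$, then so does $g(B)$.

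If $\mathcal R=\langle p\rangle$, then by Proposition 5(b) there is a random pairwise intersecting $\mathcal A\subseteq\mathcal F$, with rational weights, which contains each coalition with probability at least $p$. Choose $\mathcal A$ at random and imitate $M_{\mathcal A}$. □

### 3.3. Probability at least one half

Fix a probabilistic machine $N$ and $f\in QREC$, and put $S=S_N(f)$. Let $T_{k,u}$ be the set of $X$ such that, for all $t\ge u$ and all $x$,

$$\Phi_{N^X(f|_t)}(x)\!\downarrow\ \Rightarrow\ |\Phi_{N^X(f|_t)}(x)-f(x)|\le2^{-k}.$$

These sets increase with $u$, and their union $T_k$ contains $S$. The complement of $T_{k,u}$ is a union of cells which can be enumerated from $f$. So, for clopen $D$ and rational $\delta$, the statement $\mu(D\setminus T_{k,u})>\delta$ is r.e. in $f$, uniformly in its parameters.

We use a weighted vote, in the manner of Pitt [16]. The program $V(D,\delta,k,\tau)$, given $x$, runs $\Phi_{N^X(\tau)}(x)$ for all cells in parallel. It waits for a set of cells whose union meets $D$ in measure greater than $\delta$, and whose values have converged and are pairwise within $2^{1-k}$. It returns one of these values.

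**Lemma 9.** *Suppose that $\mu(D\setminus T_{k,u})\le\delta$ for some $u$, and that $\mu(D\cap S)>\delta$. Then $V(D,\delta,k,f|_t)$ is total and within $3\cdot2^{-k}$ of $f$ for almost all $t$.*

**Proof.** For $t\ge u$, any set of cells which ends the wait includes a cell meeting $T_{k,u}$. This gives the error bound. By continuity of measure, for almost all $t$ the set of $X\in D$ with $\Phi_{N^X(f|_t)}$ total and within $2^{-k}$ of $f$ has measure greater than $\delta$. For these $t$ the wait always ends. □

**Corollary 10.** *If $p>1/2$, then $\langle p\rangle BC_\infty=BC_\infty$.*

**Proof.** Take $D=2^\omega$ and $\delta=1/2$ for every $k$, and apply Theorem 6 after shifting $k$ by two. □

At $p=1/2$ this vote may be tied. Two machines can divide the ties between them, but Theorem 6 requires the *same* machine to be right at every accuracy. The next proof chooses the division one accuracy at a time.

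**Theorem 11.** $\langle1/2\rangle BC_\infty\subseteq[1,2]BC_\infty$.

**Proof.** Suppose that $\mu(S)\ge1/2$. For $A\subseteq2^\omega$, write $A^0=A$ and $A^1=2^\omega\setminus A$. Fix an effective list of all tuples $(E,\delta,a,u)$, where $E$ is clopen of measure $1/2$, $\delta>0$ is rational, $a\in\{0,1\}$ and $u\in\mathbb N$. By recursion on $k\ge1$, let $(E_k,\delta_k,a_k,u_k)$ be the first tuple such that

$$\mu(E_k\cap E_j)>\delta_k+\delta_j\quad\text{for all }j\le k, \tag{2}$$

$$\mu(E_k^{a_k}\setminus T_{k,u_k})\le\delta_k. \tag{3}$$

To see that these tuples exist, fix a Borel set $W\subseteq S$ of measure $1/2$. Call $a$ *good for* $j$ if $\mu(E_j\cap W^a)>\delta_j$. If $0$ were not good for $i$ and $1$ were not good for $j$, then $\mu(E_i\cap E_j)\le\delta_i+\delta_j$, contrary to (2). So one value of $a$ is good for all the tuples defined so far.

Given the tuples for $j<k$, take such an $a$. Choose a rational $0<\delta<1/4$ with $\mu(E_j\cap W^a)>\delta_j+2\delta$ for all $j<k$. Choose a clopen $E$ of measure $1/2$ with $\mu(E\triangle W^a)<\delta$. Then (2) holds for $E$ and $\delta$. Also

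$$\mu(E^a\setminus T_k)\le\mu(E^a\setminus W)<\delta,$$

so (3) holds for large $u$. Thus the recursion never stops. By the preceding paragraph, some fixed $a$ is good for all $k$.

Condition (2) is decidable, and the failure of (3) is r.e. in $f$. By induction on $k$, each tuple can therefore be computed in the limit from $f$. Explicitly, at time $t$ we guess the first of the first $t$ tuples which satisfies (2) relative to the current guesses for $j<k$, and for which $t$ steps of computation from $f|_t$ do not refute (3). In the same way we can find in the limit the first pair $(\delta_k',u_k')$, if there is one, such that

$$\delta_k'<1/2\quad\text{and}\quad\mu(2^\omega\setminus T_{k,u_k'})\le\delta_k'. \tag{4}$$

For $b\in\{0,1\}$, define machines $M^b_k$ using the current guesses. On input $\tau$, the machine $M^b_k$ outputs $V(E_k^b,\delta_k,k,\tau)$ if $a_k=b$, and $V(2^\omega,\delta_k',k,\tau)$ otherwise. It outputs $0$ if a needed guess is unavailable.

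We claim that, for the good value $a$, Lemma 9 applies to $M^a_k$ for every $k$. We use that $E_k$ and $W$ both have measure $1/2$.

*Case 1: $a_k=a$.* Then $\mu(E_k^a\cap S)\ge\mu(E_k^a\cap W)=\mu(E_k\cap W^a)>\delta_k$. Together with (3), this gives the hypotheses of the lemma.

*Case 2: $a_k\ne a$.* Then $\mu(E_k^{a_k}\setminus W)=\mu(E_k\cap W^a)>\delta_k$. By (3), the set $T_k\setminus W$ has positive measure. Since $W\subseteq T_k$, we get $\mu(T_k)>1/2$. So a pair satisfying (4) exists, and $\mu(S)\ge1/2>\delta_k'$.

Apply Theorem 6 to each of the sequences $(M^0_{k+2})_k$ and $(M^1_{k+2})_k$. The two resulting machines depend only on $N$, and one of them infers $f$. □

## 4. Separations

### 4.1. The construction

Let $\mathcal F$ be a team rule. An *allocation* is a map $L$ from $\mathcal F$ to clopen subsets of $2^\omega$ which sends disjoint coalitions to disjoint sets. A *selector* is a recursive map from allocations to coalitions.

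A *task* is a tuple $(\mathcal F,N,\gamma,\mathrm{sel})$, where $N$ is a probabilistic machine, $\gamma>0$ is rational, and $\mathrm{sel}$ is a selector. We code tasks effectively, giving each task infinitely many codes.

**Proposition 12.** *There is a uniformly recursive sequence of machines $M_1,M_2,\dots$ with the following property. For each task $(\mathcal F,N,\gamma,\mathrm{sel})$ and each of its codes $e$, there are $f\in QREC$ and an allocation $L$ such that, with $B=\mathrm{sel}(L)$,*

(a) *$f(0)=1/(e+1)$, and $f(x)\le f(0)$ for all $x$;*

(b) *$M_i$ infers $f$ for every $i\in B$;*

(c) *$\mu(S_N(f)\setminus L(B))\le2\gamma$.*

The starting point is the non-union argument of [4, 5]. We let a coalition withhold its value at a point. If the opponent's program converges there, we make it wrong. If instead the opponent waits, then it has become dependent on that coalition, and it fails whenever a disjoint coalition takes over. The allocation records these dependencies.

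To accumulate them, we must try further coalitions while keeping the earlier threats alive. These trials cause errors for our own machines. We make the errors tend to zero, which approximate inference permits.

Fix a task with code $e$, and put $c=1/(e+1)$ and $\eta=\gamma^2/|\mathcal F|$. We maintain a finite stack of *strategies*. When a strategy $\alpha$ is created, it receives an allocation $L_\alpha$, a *height* $h_\alpha$, and a *base* string $b_\alpha$. Its coalition is $B_\alpha=\mathrm{sel}(L_\alpha)$, and its *target* is

$$Z_\alpha=2^\omega\setminus\bigcup\{L_\alpha(B)\mid B=B_\alpha\text{ or }B\cap B_\alpha=\emptyset\}.$$

It also has two variables: a string $\sigma_\alpha$, initially $b_\alpha$, and a clopen *remainder* $Y_\alpha$, initially $Z_\alpha$. A strategy removed from the stack never returns, and its variables keep their last values.

Let $\sigma_{\rm top}$ be the string of the top strategy at the beginning of stage $s$. A strategy $\alpha$ in the stack is *ready* at stage $s$ if one of the following holds.

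- (R1) $\mu(Y_\alpha)\le\gamma$.
- (R2) There are $\tau$ and $x$, with $\sigma_\alpha\preceq\tau\preceq\sigma_{\rm top}$ and $|\tau|\le x\le s$, such that:
  - (i) $x\ge|\sigma_\beta|$ for every strategy $\beta$ created so far and after $\alpha$, whether in the stack or not, with $b_\beta\preceq\tau$ and $B_\beta\cap B_\alpha\ne\emptyset$;
  - (ii) the set of $X\in Y_\alpha$ for which $\Phi_{N^X(\tau)}(x)$ halts within $s$ steps has measure greater than $\eta$.

*Stage 0:* Create a strategy with height $c$, base $\langle c\rangle$, and the allocation whose values are all empty.

*Stage $s\ge1$:*

*Step 1:* If no strategy is ready, let $\alpha$ be the top strategy. Put a new strategy $\beta$ on the stack, with $h_\beta=c2^{-s}$ and $b_\beta=\sigma_\alpha{}^\frown h_\beta$. Obtain $L_\beta$ from $L_\alpha$ by adding $Y_\alpha$ to $L_\alpha(B_\alpha)$. Go to the next stage.

*Step 2:* Otherwise the lowest ready strategy $\alpha$ *acts*. Remove all strategies above it. Perform Step 3 if (R1) holds, and Step 4 if it does not.

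*Step 3 (reset):* Replace $\sigma_\alpha$ by $\sigma_\alpha{}^\frown h_\alpha$, and $Y_\alpha$ by $Z_\alpha$.

*Step 4 (attack):* Take the first pair $\tau,x$ witnessing (R2). Every value is at distance at least $h_\alpha/2$ from $0$ or from $h_\alpha$. So we can choose $v\in\{0,h_\alpha\}$ such that, on at least half the measure of the set in (ii),

$$|\Phi_{N^X(\tau)}(x)-v|\ge h_\alpha/2 .$$

Delete that part of the set from $Y_\alpha$. Replace $\sigma_\alpha$ by $\tau^\frown0^{x-|\tau|}{}^\frown v^\frown h_\alpha$.

*End of Construction.*

In Step 1, $L_\beta$ is an allocation because $Y_\alpha\subseteq Z_\alpha$. Three further facts follow by induction on stages.

- The string of a strategy only grows, and it extends the strings of those below it in the stack.
- Each base ends in the height of its strategy, and different strategies have different heights.
- While $\beta$ lies directly above $\alpha$, the string of $\beta$, and of every strategy created during that time, consists of $\sigma_\alpha$ followed by a nonempty sequence of values in $[0,h_\beta]$.

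We now define the machines. On a string $\tau$ with $\tau(0)=1/(e+1)$, the machine $M_i$ outputs the following program. Given $x$, run the construction for $e$ until the stack contains a strategy $\beta$ with

$$i\in B_\beta,\qquad b_\beta\preceq\tau\preceq\sigma_\beta,\qquad x<|\sigma_\beta|. \tag{5}$$

Return $\sigma_\beta(x)$ for the lowest such $\beta$. On other strings, $M_i$ outputs $0$. Each $M_i$ is total, since it merely writes down an index, even when $e$ codes no task.

### 4.2. Verification

**Lemma 13.** *The stack never has more than $|\mathcal F|/\gamma$ strategies below the top one. Some strategy $\alpha$ acts infinitely often, and the string of every other strategy has bounded length.*

**Proof.** In Step 1 we have $\mu(Y_\alpha)>\gamma$, and $Y_\alpha$ is disjoint from $L_\alpha(B_\alpha)$. So $\sum_B\mu(L(B))$ increases by more than $\gamma$ at each step up the stack. This sum is at most $|\mathcal F|$, which gives the first claim.

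It follows that there are infinitely many actions. Consider the lowest position in the stack at which infinitely many occur. Eventually the strategy $\alpha$ in this position is never removed, and it acts infinitely often. No strategy created before $\alpha$ acts after $\alpha$ is created. Every strategy created after $\alpha$ is removed by the time $\alpha$ next acts. □

Fix this $\alpha$. Let $f$ be the union of the strings $\sigma_\alpha$, and put $L=L_\alpha$ and $B=B_\alpha$. Then $f$ is recursive and satisfies (a).

**Lemma 14.** *If $i\in B$, then $M_i$ infers $f$.*

**Proof.** Let $b_\alpha\preceq\tau\prec f$. For each $x$, the strategy $\alpha$ eventually satisfies (5), so $\Phi_{M_i(\tau)}$ is total. Values supplied by $\alpha$ are correct.

Consider a value supplied by a strategy $\beta$ created after $\alpha$. Then $i\in B_\beta\cap B$ and $b_\beta\prec f$. Look at the first action of $\alpha$ after the creation of $\beta$. Just before this action, let $\sigma$ be the string of $\alpha$, and let $\delta(\beta)$ be the height of the strategy directly above $\alpha$. Then $\delta(\beta)<h_\alpha$. Both $\sigma_{\rm top}$ and the final string $\sigma_\beta$ consist of $\sigma$ followed by values in $[0,\delta(\beta)]$.

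The action cannot be a reset, since then $f(|\sigma|)=h_\alpha\ne b_\beta(|\sigma|)$. So it is an attack, with witnesses $\tau^*,x^*$. In $f$, the string $\tau^*$ is followed by zeros, then by $v\in\{0,h_\alpha\}$, and then by $h_\alpha$. Beyond $\sigma$, the base $b_\beta$ does not contain $h_\alpha$, and its last value is not zero. Since $b_\beta\prec f$, this forces $b_\beta\preceq\tau^*$.

Condition (i) now gives $|\sigma_\beta|\le x^*$. At positions below $|\sigma|$, the string $\sigma_\beta$ agrees with $f$. At its remaining positions, both $\sigma_\beta$ and $f$ take values in $[0,\delta(\beta)]$. So every value supplied by $\beta$ is within $\delta(\beta)$ of the correct one.

Fix $\varepsilon>0$. Only finitely many strategies are created before $\alpha$. Only finitely many later ones have $\delta(\beta)>\varepsilon$, since heights tend to zero and each strategy above $\alpha$ is removed at a finite stage. By Lemma 13, none of these finitely many strategies satisfies (5) when $\tau$ is long enough. Hence $\|\Phi_{M_i(f|_t)}-f\|\le\varepsilon$ for almost all $t$. □

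**Lemma 15.** $\mu(S_N(f)\setminus L(B))\le2\gamma$.

**Proof.** Put $S=S_N(f)$. A point outside $L(B)$ lies either in $Z_\alpha$ or in $L(B')$ for some $B'$ disjoint from $B$. In the second case it lies in the final remainder $Y_\beta$ of a strategy $\beta$ below $\alpha$ with $B_\beta\cap B=\emptyset$. We bound the two contributions.

*The target.* Each attack by $\alpha$ removes measure at least $\eta/2$ from $Y_\alpha$, so $\alpha$ resets infinitely often. Let $Y^j$ be its remainder just before the $j$th reset. Then $\mu(Y^j)\le\gamma$.

If $X\in Z_\alpha\setminus Y^j$, then $X$ was deleted in an attack made after the $(j-1)$st reset. So $N^X$ has error at least $h_\alpha/2$ on an initial segment of $f$ of length at least $j$. Consequently $S\cap Z_\alpha\subseteq\liminf_jY^j$, and Fatou's lemma gives $\mu(S\cap Z_\alpha)\le\gamma$.

*The lower strategies.* Let $\beta$ be below $\alpha$, with $B_\beta\cap B=\emptyset$. After $\alpha$ is created, $\beta$ is never ready. Fix $\tau$ with $\sigma_\beta\preceq\tau\prec f$. At all late stages, $\tau\preceq\sigma_{\rm top}$.

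At most $|\tau|$ strategies have bases which are initial segments of $\tau$, because different bases end in different values. The strategy $\alpha$ does not count in condition (i) for $\beta$, because their coalitions are disjoint. By Lemma 13, there is therefore an $x\ge|\tau|$ for which (i) holds at all stages. So (ii) fails for this $\tau$ and $x$ at all late stages. It follows that

$$\mu\{X\in Y_\beta\mid\Phi_{N^X(\tau)}\text{ is total}\}\le\eta .$$

This holds for all sufficiently long $\tau\prec f$. By Fatou's lemma, $\mu(S\cap Y_\beta)\le\eta$. There are at most $|\mathcal F|/\gamma$ such $\beta$, so together they contribute at most $\gamma$. □

This proves Proposition 12.

**Theorem 16.** *If $\mathcal F$ is a team rule, $\mathcal R$ is any rule, and $\Gamma(\mathcal F)\not\to\Gamma(\mathcal R)$, then $\mathcal FBC_\infty\not\subseteq\mathcal RBC_\infty$.*

**Proof.** Let $\mathcal C$ be the class of $f\in QREC$ on which some coalition of $\mathcal F$ succeeds, using the machines of Proposition 12. Then $\mathcal C\in\mathcal FBC_\infty$.

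*Case 1: $\mathcal R=\langle q\rangle$.* By Proposition 5(b), $q>p$, where $p=1/\chi_f(\Gamma(\mathcal F))$. For any allocation $L$, the family $\{B\mid X\in L(B)\}$ is a random independent set. So some $B$ has $\mu(L(B))\le p$. Let $\mathrm{sel}(L)$ be the first coalition minimizing $\mu(L(B))$, and take $2\gamma<q-p$. For every $N$, Proposition 12 gives an $f\in\mathcal C$ with $\mu(S_N(f))<q$.

*Case 2: $\mathcal R$ is a team rule on $\{1,\dots,r\}$.* Let $N_1,\dots,N_r$ be machines. Partition $2^\omega$ into nonempty clopen sets $C_1,\dots,C_r$, and let $N^X=N_j$ for $X\in C_j$. For an allocation $L$, put

$$g_L(B)=\{j\mid\mu(L(B)\cap C_j)>\mu(C_j)/2\}.$$

Disjoint coalitions have disjoint images under $g_L$. If every $g_L(B)$ contained a coalition of $\mathcal R$, we would obtain a homomorphism $\Gamma(\mathcal F)\to\Gamma(\mathcal R)$. So we may let $\mathrm{sel}(L)$ be the first $B$ such that $g_L(B)$ contains no coalition of $\mathcal R$.

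Take $4\gamma<\min_j\mu(C_j)$, and obtain $f\in\mathcal C$, $L$ and $B$ from Proposition 12. If $N_j$ infers $f$, then $C_j\subseteq S_N(f)$, so $j\in g_L(B)$ by (c). Hence no coalition of $\mathcal R$ succeeds on $f$. □

## 5. The approximate inference hierarchy

### 5.1. The inclusion theorem

**Theorem 17.** *Let $\mathcal R$ and $\mathcal R'$ be rules, each either a finite team rule or a success probability. Then*

$$\mathcal RBC_\infty\subseteq\mathcal R'BC_\infty$$

*if and only if every finite subgraph of $\Gamma(\mathcal R)$ has a homomorphism into $\Gamma(\mathcal R')$.*

**Proof.** ($\Rightarrow$) Let $G$ be a nonempty finite subgraph of $\Gamma(\mathcal R)$. By Proposition 5(a), we may take $G=\Gamma(\mathcal F)$. Theorem 8 gives $\mathcal FBC_\infty\subseteq\mathcal RBC_\infty\subseteq\mathcal R'BC_\infty$. By Theorem 16, $G\to\Gamma(\mathcal R')$.

($\Leftarrow$) If $\mathcal R$ is a team rule, this is Theorem 8. So let $\mathcal R=\langle p\rangle$.

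If $p>1/2$, use Corollary 10 and the fact that every $\mathcal R'BC_\infty$ contains $BC_\infty$.

If $p=1/2$, then $\Gamma(\mathcal R)$ has an edge, and hence so does $\Gamma(\mathcal R')$. Since $\Gamma([1,2])$ is a single edge, Theorems 11 and 8 give the inclusion.

Suppose that $p<1/2$. Whenever $p\le m/n<1/2$, the graph $\Gamma([m,n])$ embeds in $\Gamma\langle p\rangle$, by partitioning $2^\omega$ into $n$ Borel sets of equal measure. By Proposition 5(c), these graphs have unbounded chromatic numbers. They cannot all map into one finite graph, so $\mathcal R'=\langle q\rangle$ for some $q$. By Proposition 5(b) and (c), $q\le m/n$ for all such $m/n$. Thus $q\le p$, and the inclusion is immediate. □

### 5.2. Relationships among the inference classes

Since $\Gamma([1,k])$ is the complete graph on $k$ vertices, we obtain the following.

**Corollary 18.** *Let $\mathcal F$ be a team rule.*

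(a) *$\mathcal FBC_\infty\subseteq[1,k]BC_\infty$ if and only if $k\ge\chi(\Gamma(\mathcal F))$.*

(b) *$\mathcal FBC_\infty\subseteq\langle p\rangle BC_\infty$ if and only if $p\le1/\chi_f(\Gamma(\mathcal F))$.*

*In particular, for $n\ge2m$,*

$$[m,n]BC_\infty\subseteq[1,k]BC_\infty\iff k\ge n-2m+2 .$$

For $n>2m$ it follows that $[m,n]BC_\infty\subsetneq[2m,2n]BC_\infty$. Doubling a team increases its power, although its success ratio is unchanged.

**Corollary 19.**

(a) *If $p>1/2$, then $\langle p\rangle BC_\infty=BC_\infty$.*

(b) *$\langle1/2\rangle BC_\infty=[1,2]BC_\infty\ne BC_\infty$.*

(c) *If $p<1/2$, then $\langle p\rangle BC_\infty\not\subseteq\mathcal FBC_\infty$ for every team rule $\mathcal F$.*

(d) *If $p\le1/2$ and $p<q\le 1$, then $\langle q\rangle BC_\infty\subsetneq\langle p\rangle BC_\infty$.*

**Proof.** Part (a) is Corollary 10. Part (b) follows from Theorem 11 and Corollary 18. Part (c) follows from Theorem 17 and the last paragraph of its proof. For (d), choose $m/n\le1/2$ with $p\le m/n<q$, and apply Corollary 18(b) to $[m,n]$. □

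**Corollary 20.**

(a) *Every countable partial order embeds in the inclusion order of the classes $\mathcal FBC_\infty$.*

(b) *Given a list of the coalitions of $\mathcal F$, it is NP-complete to decide whether $\mathcal FBC_\infty\subseteq[1,3]BC_\infty$.*

**Proof.** By Theorem 17 and Proposition 5(a), the order in (a) is the homomorphism order of finite graphs. Every countable partial order embeds in that order; see [9, Chapter 3]. The representation in Proposition 5(a) takes polynomial time, so (b) is equivalent to graph 3-colorability, which is NP-complete [11]. □

**Corollary 21.** *There are team rules $\mathcal F,\mathcal G$ and a number $k$ such that neither $\mathcal FBC_\infty$ nor $\mathcal GBC_\infty$ is contained in $[1,k]BC_\infty$, but their intersection is.*

**Proof.** Place $\mathcal F$ and $\mathcal G$ on disjoint sets of machines, and let $\mathcal H=\{B\cup B'\mid B\in\mathcal F,\ B'\in\mathcal G\}$. Then $\mathcal HBC_\infty=\mathcal FBC_\infty\cap\mathcal GBC_\infty$, and $\Gamma(\mathcal H)$ is the categorical product $\Gamma(\mathcal F)\times\Gamma(\mathcal G)$. Shitov [18] constructed finite graphs whose product has smaller chromatic number than either factor. Apply Proposition 5(a) and Corollary 18(a) to them. □

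### 5.3. The "epsilon" classes

At a fixed accuracy, the clique number takes the place of the chromatic number, and Pitt's law for teams is restored.

**Theorem 22.** *Let $\mathcal F$ be a team rule and $w=\omega(\Gamma(\mathcal F))$. For every rational $0<\varepsilon\le1/2$,*

$$\mathcal FBC_\varepsilon=[1,w]BC_\varepsilon .$$

*In particular, $[m,n]BC_\varepsilon=[1,\lfloor n/m\rfloor]BC_\varepsilon$.*

**Proof.** For $\supseteq$, take $w$ disjoint coalitions and let all members of the $j$th copy the $j$th machine.

For $\subseteq$, fix a team $M_1,\dots,M_n$ and a function $f$ which some coalition $B^*$ $\varepsilon$-infers. The *rank* of $i$ at time $t$ is the least $u\ge1$ with the following property: no computation $\Phi_{M_i(f|_{t'})}(x)$ with $u\le t'\le t$ and $x<t$ halts within $t$ steps at distance more than $\varepsilon-1/u$ from $f(x)$. The rank is computable from $f|_t$ and is nondecreasing in $t$. The rank of a coalition is the largest rank of its members. Call a coalition *sound* if its rank is bounded. Then $B^*$ is sound.

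At time $t$, choose $B_1,B_2,\dots$ greedily. Each is to have least rank among the coalitions disjoint from those already chosen, with ties broken in a fixed order. The list has length at most $w$. The $j$th new machine outputs a program which runs the current programs of the members of $B_j$ in parallel and returns the first answer. It outputs $0$ if $B_j$ is undefined.

For large $t$, the sound coalitions have constant ranks, smaller than those of all other coalitions. So the list eventually begins with a fixed maximal family of disjoint sound coalitions. One of these, say $B_j$, meets $B^*$. The programs of the $j$th machine are therefore eventually total. Since $B_j$ is sound, their errors are eventually at most $\varepsilon-1/u$ for some fixed $u$. □

Moser conjectured that $BC_\infty\subsetneq\bigcap_\varepsilon BC_\varepsilon$. By Theorem 6, any witness must involve machines which are not uniform in $\varepsilon$. The next theorem gives a witness which also defeats every finite team.

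**Theorem 23.** *There is a class $\mathcal C\subseteq QREC$ such that*

(a) *$\mathcal C\in BC_\varepsilon$ for every $\varepsilon$;*

(b) *$\mathcal C\in\langle p\rangle BC_\infty$ for every $p<1/2$;*

(c) *$\mathcal C\notin\mathcal FBC_\infty$ for every team rule $\mathcal F$.*

**Proof.** List all nonempty finite sequences of machines, not necessarily effectively. Suppose that the $j$th has $r_j$ members. Choose $m_j$, and put $n_j=2m_j+r_j-1$, so that $m_j/n_j\ge1/2-1/j$. Then $\Gamma([m_j,n_j])$ has chromatic number $r_j+1$.

Apply Case 2 of the proof of Theorem 16 with $\mathcal F=[m_j,n_j]$ and $\mathcal R=[1,r_j]$, choosing codes $e_1<e_2<\cdots$ for the tasks. We obtain $f_j$, with $f_j(0)=1/(e_j+1)$, which no machine in the $j$th sequence infers. At least $m_j$ of the machines $M_1,\dots,M_{n_j}$ of Proposition 12 infer it. Let $\mathcal C=\{f_j\mid j\ge1\}$. Then (c) holds.

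Any finitely many $f_j$ can be recognized by their first values and handled by a table. For (a), do this for those with $f_j(0)\ge\varepsilon$, and output the zero function otherwise. This works by Proposition 12(a). For (b), do it for those with $m_j/n_j<p$. On the others, read $e_j$ from the first value, decode $n_j$, and imitate $M_i$ for a uniformly chosen $i\le n_j$. □

## 6. Summary and conclusions

### 6.1. Summary

We have characterized the inclusions among all finite team and probabilistic versions of $BC_\infty$. Three invariants of one graph describe a team. Its clique number governs each fixed accuracy, its fractional chromatic number governs simulation by a probabilistic machine, and its chromatic number governs simulation by a team with one successful member.

The gap between the first and the last arises because different accuracies may be served by different members. For a single machine, Theorem 6 shows that no such gap exists.

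### 6.2. Open problems

Theorem 17 identifies the inclusion $[m,n]BC_\infty\subseteq[m',n']BC_\infty$ with the existence of a homomorphism between two Kneser graphs. This is decidable, but we do not give a closed formula for general $m'$. Stahl's conjecture [20] proposes one: for $n\ge2m$ and $m'=am-b$ with $0\le b<m$, a homomorphism should exist exactly when $n'\ge an-2b$.

We have not treated Moser's explanatory criterion $EX_\infty$. The proof of Theorem 6 changes programs infinitely often, so our simulations do not apply to it. We leave its team and probability hierarchies open.
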